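\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathcal Q}
\newcommand{\QS}{\mathcal Q_{\mathrm S}}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Su}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\epl}{\varepsilon}
\newcommand{\sMC}{\mathrm{sMC}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\operatorname{\mathbb E}}
\newcommand{\dd}{\,\mathrm d}

\title{Bounding the variance of NeurAM-based stratified sampling \\ via one pointwise inequality}
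\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We revisit the theorem of Geraci, Schiavazzi, and Zanoni that bounds the variance of a stratified Monte Carlo estimator in terms of the loss of the neural active manifold defining the strata. Their proof is already short, and consists of three successive estimates on conditional moments. We replace these with the inequality $(\alpha+\beta)^2 \le 2\alpha^2+2\beta^2$ for real numbers, applied once, before any average is taken. The argument also gives a stronger conclusion: under proportional or optimal allocation of $N$ samples to $S$ strata, a loss $\epl$ contributes $2\epl/N$ to the bound instead of $2S\epl/N$.
\end{abstract}

\section{Introduction}

When a simulation is expensive and its inputs are uncertain, the statistics of its output must be estimated from few runs. Given a model $\Q\colon\R^d\to\R$ and a random input $X\sim\mu$, the basic target is
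\[
q=\Ex^\mu[\Q(X)].
\]
An average of $N$ independent evaluations has variance $\Var^\mu[\Q(X)]/N$. Stratified sampling improves on this by sampling separately from regions where $\Q$ varies little \cite[Chapter 5]{Coc77}, but such regions are hard to find when $d$ is large. A long-standing remedy is to stratify on a low-dimensional auxiliary variable, such as a shadow response \cite{ChD89} or a linear projection of a Gaussian input \cite{GHS99}. More recently this variable has been learned, in the form of a prediction of the output \cite{FPM24} or a neural stratification factor \cite{ArC26}.

Geraci, Schiavazzi, and Zanoni \cite{GSZ25} stratify on the scalar latent variable of a neural active manifold (NeurAM) \cite{ZGS24}, which comes with a surrogate for $\Q$. Suppose that stratum $s$ has probability $\lambda_s$ and receives $N_s$ samples, and write $\sigma_s^2$ and $\tau_s^2$ for the variances on it of the model and of the surrogate. Their main theorem \cite[Theorem 2.5]{GSZ25} states that, if the NeurAM loss equals $\epl$ and the latent distribution function is invertible, then
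\begin{equation}\label{eq:original}
\sigma_s^2\le 2\tau_s^2+\frac{2\epl}{\lambda_s},
\qquad
\Var[\widehat q_\sMC]\le 2\sum_{s=1}^S\frac{\lambda_s^2}{N_s}\tau_s^2+2\epl\sum_{s=1}^S\frac{\lambda_s}{N_s},
\end{equation}
where $\widehat q_\sMC$ is the stratified estimator. Theirs is the only earlier proof we know of.

We prove \eqref{eq:original} by comparing the distances of the model and of the surrogate to the \emph{same} constant, and choosing that constant last. The ingredients are not new. The splitting of the model into surrogate and residual comes from \cite{GSZ25}. Bounding the variance of a stratum by a second moment about a convenient constant is classical, and is used, for instance, by Corlay and Pag\`es for Lipschitz functionals \cite[proof of Proposition 3.1]{CoP15}. Combining the two gives the following contributions.
\begin{itemize}
\item We obtain both estimates in \eqref{eq:original} from one pointwise inequality, without the Cauchy--Schwarz inequality and without the variance of the residual. No result of \cite{GSZ25} is assumed.
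\item The same proof replaces the last sum in \eqref{eq:original} by its largest term, and needs only a continuous latent distribution function.
\item We remove the factor $S$ from the bounds that \cite{GSZ25} gives for proportional and optimal allocation.
\end{itemize}

\paragraph{Outline} Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:NeurAM} constructs the strata, and Section~\ref{sec:variance} contains the proof and its consequences. Section~\ref{sec:conclusion} comments on the scope of the result.

\section{Stratified sampling}\label{sec:method}

All maps below are Borel measurable, and $\Q\in L^2(\mu)$, as is implicit in \cite{GSZ25}. Let $D_1,\dots,D_S$ be sets of positive probability that cover the support $\mathbb D$ of $\mu$ and overlap only in null sets. Draw $N_s\ge1$ points $x_n^{(s)}$ from $\mu$ conditioned on $D_s$, all independently, and put $N=\sum_sN_s$. The estimator and, by independence, its variance are
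\begin{equation}\label{eq:estimator}
\widehat q_\sMC=\sum_{s=1}^S\frac{\mu(D_s)}{N_s}\sum_{n=1}^{N_s}\Q(x_n^{(s)}),
\qquad
\Var[\widehat q_\sMC]=\sum_{s=1}^S\frac{\mu(D_s)^2}{N_s}\sigma_s^2,
\end{equation}
where $\sigma_s^2=\Var^\mu[\Q(X)\mid X\in D_s]$.

\subsection{Strata defined by a NeurAM}\label{sec:NeurAM}

A NeurAM consists of an encoder $\E\colon\mathbb D\to\R$, a decoder $\D\colon\R\to\mathbb D$, and a latent model $\Su\colon\R\to\R$. In terms of the surrogate $\QS=\Su\circ\E$ and the map $P=\D\circ\E$, its loss is
\begin{equation}\label{eq:loss}
\mathcal L(\E,\D,\Su)=\int_{\mathbb D}(\Q-\QS\circ P)^2\dd\mu+\int_{\mathbb D}(\Q-\QS)^2\dd\mu+\int_{\mathbb D}|P-P\circ P|^2\dd\mu.
\end{equation}
Let $\F(t)=\mu(\E\le t)$ be the latent distribution function. We assume throughout that $\F$ is continuous, and set $\F^{-1}(u)=\min\{t\colon\F(t)\ge u\}$ for $0<u<1$. This covers the hypothesis of \cite{GSZ25}: if $\F$ has an inverse on $(0,1)$, then it has no jumps, and the inverse is the function just defined.

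Given $0=a_0<a_1<\dots<a_S=1$, the strata of \cite{GSZ25} are
\[
D_s=\{x\in\mathbb D\colon\F(\E(x))\in A_s\},\qquad A_s=[a_{s-1},a_s].
\]
With $U$ uniform on $(0,1)$, the remaining quantities in \eqref{eq:original} are
\[
\lambda_s=a_s-a_{s-1},\qquad \tau_s^2=\Var[\Su(\F^{-1}(U))\mid U\in A_s].
\]
As in \cite{GSZ25}, the classical inverse transform links $D_s$ with $A_s$. We include its proof.

\begin{lemma}\label{lem:transform}
For every $h\colon\R\to[0,\infty)$ and every $s$,
\[
\int_{D_s}h\circ\E\dd\mu=\int_{A_s}h(\F^{-1}(u))\dd u.
\]
\end{lemma}
\begin{proof}
Since $\F^{-1}(u)\le t$ exactly when $u\le\F(t)$, the variables $\E(X)$ and $\F^{-1}(U)$ have the same law. Evaluate $t\mapsto h(t)\mathbf 1_{A_s}(\F(t))$ at both and take expectations, noting that $\F(\F^{-1}(U))=U$ by continuity.
\end{proof}

The case $h=1$ gives $\mu(D_s)=\lambda_s$. The strata cover $\mathbb D$ and their probabilities add up to one, so their overlaps are null. Finally, a variance is the least mean squared distance to a constant, because $\Ex[(Y-c)^2]=\Var[Y]+(\Ex[Y]-c)^2$. Hence
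\begin{equation}\label{eq:minima}
\lambda_s\sigma_s^2=\min_{c\in\R}\int_{D_s}(\Q-c)^2\dd\mu,
\qquad
\lambda_s\tau_s^2=\min_{c\in\R}\int_{D_s}(\QS-c)^2\dd\mu,
\end{equation}
where the second formula uses Lemma~\ref{lem:transform} with $h=(\Su-c)^2$.

\subsection{Analysis of the variance and consequences for allocation}\label{sec:variance}

Two allocations are of particular interest \cite[Chapter 5]{Coc77}. The optimal one, $N_s\propto\lambda_s\sigma_s$, minimizes the variance in \eqref{eq:estimator}, and the proportional one is $N_s=\lambda_sN$. Following \cite{GSZ25}, we label them $(1)$ and $(2)$ and ignore rounding, so that
\begin{equation}\label{eq:allocations}
\Var[\widehat q^{(1)}_\sMC]=\frac1N\Big(\sum_{s=1}^S\lambda_s\sigma_s\Big)^2
\le\frac1N\sum_{s=1}^S\lambda_s\sigma_s^2=\Var[\widehat q^{(2)}_\sMC].
\end{equation}
A linear model indicates how these variances should depend on the loss.

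\begin{example}\label{ex:linear}
Take $\mu$ uniform on $[-1,1]^2$ and $\Q(x)=x_1+\delta x_2$. Let $\E(x)=x_1$, and let $\D(z)=(z,0)$ and $\Su(z)=z$ for $|z|\le1$. The loss is $\epl=2\delta^2/3$, and $\Su(\F^{-1}(u))=2u-1$. For $a_s=s/S$ the strata are strips of width $2/S$, so $\sigma_s^2=1/(3S^2)+\delta^2/3$. Both allocations therefore give
\[
\Var[\widehat q_\sMC]=\frac1{3S^2N}+\frac{\epl}{2N}.
\]
The term in $\epl$ does not depend on $S$, while its counterpart in \eqref{eq:original} is $2S\epl/N$.
\end{example}

We now prove the main result, for an arbitrary allocation. Define
\[
\epl_s=\int_{D_s}(\Q-\QS)^2\dd\mu.
\]
These nonnegative numbers add up to the middle term of \eqref{eq:loss}, so their sum is at most the loss.

\begin{theorem}\label{thm:main}
Suppose that $\F$ is continuous and $\mathcal L(\E,\D,\Su)=\epl$. Then, for $s=1,\dots,S$,
\begin{equation}\label{eq:local}
\lambda_s\sigma_s^2\le2\lambda_s\tau_s^2+2\epl_s,
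\end{equation}
and
\begin{equation}\label{eq:global}
\Var[\widehat q_\sMC]\le2\sum_{s=1}^S\frac{\lambda_s^2}{N_s}\tau_s^2+2\epl\max_{1\le s\le S}\frac{\lambda_s}{N_s}.
\end{equation}
In particular, since $\epl_s\le\epl$ and the maximum is at most the sum, both estimates in \eqref{eq:original} hold.
\end{theorem}
\begin{proof}
For every $c\in\R$ we have, pointwise,
\[
(\Q-c)^2\le2(\QS-c)^2+2(\Q-\QS)^2.
\]
Integrate over $D_s$ and minimize both sides over $c$. By \eqref{eq:minima}, the result is \eqref{eq:local}. Multiply it by $\lambda_s/N_s$ and sum over $s$. By \eqref{eq:estimator} and $\sum_s\epl_s\le\epl$, this gives \eqref{eq:global}.
\end{proof}

\begin{remark}[Comparison with the original proof]
The proof in \cite{GSZ25} (i) splits the conditional variance of $\Q$ into those of $\QS$ and $\Q-\QS$ by the Cauchy--Schwarz inequality, (ii) bounds the conditional variance of the residual by its conditional second moment, and (iii) bounds the latter by the unconditional second moment divided by $\mu(D_s)$. With a common constant $c$, the residual is never centered, and (i) and (ii) reduce to an inequality between numbers. Step (iii) plays no part in \eqref{eq:local} or \eqref{eq:global}, and appears only as $\epl_s\le\epl$ when we weaken the theorem to \eqref{eq:original}. That step charges the whole loss to every stratum, which is the origin of the factor $S$.
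\end{remark}

The pointwise inequality is itself a special case of the theorem, as the next example shows.

\begin{example}[Equality]\label{ex:equality}
Take $\mu$ uniform on $[-1,1]^2$, $S=1$, and $\Q(x)=(\alpha+\beta)x_1$ with $\alpha,\beta\in\R$. Let $\E(x)=x_1$ if $x_2\ne0$, and $\E(x_1,0)=x_1+3$; the theorem does not require a continuous encoder. For $|z|\le1$ put
\[
\D(z)=\D(z+3)=(z,0),\qquad\Su(z)=\alpha z,\qquad\Su(z+3)=(\alpha+\beta)z,
\]
and extend $\D$ and $\Su$ by zero. Then $P(x)=(x_1,0)$ and $\QS\circ P=\Q$, so the first and third terms of \eqref{eq:loss} vanish. Since $\QS(X)=\alpha X_1$ almost surely,
\[
\sigma_1^2=\frac{(\alpha+\beta)^2}3,\qquad\tau_1^2=\frac{\alpha^2}3,\qquad\epl=\epl_1=\frac{\beta^2}3.
\]
Each estimate in \eqref{eq:original}, \eqref{eq:local}, and \eqref{eq:global} thus reduces to $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. Equality holds for $\alpha=\beta$, so neither constant $2$ can be lowered while the other is kept.
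\end{example}

For the two standard allocations, Theorem~\ref{thm:main} improves \cite[Corollary 2.6]{GSZ25}, whose last term is $2S\epl/N$.

\begin{corollary}\label{cor:allocations}
Under the hypotheses of Theorem~\ref{thm:main}, for $i=1,2$,
\[
\Var[\widehat q^{(i)}_\sMC]\le\frac2N\sum_{s=1}^S\lambda_s\tau_s^2+\frac{2\epl}N.
\]
If in addition $a_s=s/S$ and $\Su\circ\F^{-1}$ is Lipschitz with constant $\ell$, then
\[
\Var[\widehat q^{(i)}_\sMC]\le\frac{\ell^2}{6S^2N}+\frac{2\epl}N.
\]
\end{corollary}
\begin{proof}
For the first bound, sum \eqref{eq:local} over $s$ and use \eqref{eq:allocations}. For the second, let $m_s$ be the midpoint of $A_s$. Centering at the constant $\Su(\F^{-1}(m_s))$ gives
\[
\tau_s^2\le S\int_{A_s}\ell^2(u-m_s)^2\dd u=\frac{\ell^2}{12S^2}.\qedhere
\]
\end{proof}

\begin{remark}[Number of strata]
In Example~\ref{ex:linear} we have $\ell=2$, and Corollary~\ref{cor:allocations} is within a factor $4$ of the true variance for all $S$, $N$, and $\delta$. In general the bound decreases with $S$, and for $S=N$ it equals $\ell^2/(6N^3)+2\epl/N$, which tends to zero. The optimal value of $S$ of order $\epl^{-1/3}$ and the exclusion of $S=N$ in \cite[Remark 2.7]{GSZ25} are therefore features of the earlier bound rather than of the estimator. This agrees with the known fact that, under proportional allocation, refining a partition never increases the variance \cite[Theorem 4.1]{GRS11}.
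\end{remark}

\begin{remark}[A two-sided estimate]
By \eqref{eq:minima}, the numbers $\sqrt{\lambda_s}\,\sigma_s$ and $\sqrt{\lambda_s}\,\tau_s$ are the distances in $L^2(D_s,\mu)$ from $\Q$ and from $\QS$ to the constants. The triangle inequality then gives $|\sigma_s-\tau_s|\le\sqrt{\epl_s/\lambda_s}$. Since $\sum_s\sqrt{\lambda_s\epl_s}\le\sqrt\epl$ by the Cauchy--Schwarz inequality, \eqref{eq:allocations} yields
\[
\Var[\widehat q^{(1)}_\sMC]\le\frac1N\Big(\sum_{s=1}^S\lambda_s\tau_s+\sqrt\epl\Big)^2
\le\frac2N\Big(\sum_{s=1}^S\lambda_s\tau_s\Big)^2+\frac{2\epl}N.
\]
This is the bound for optimal allocation in \cite[equation (2.10)]{GSZ25}, again without the factor $S$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The variance bound of Geraci, Schiavazzi, and Zanoni follows from integrating one inequality between squares and minimizing over a constant. Because the residual is integrated only over the stratum under consideration, the loss is counted once in total, and its contribution under the standard allocations does not grow with the number of strata.

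Like the original theorem, our results concern the exact loss and the exact latent distribution function, and they measure cost in model evaluations. They do not account for the error of an empirical distribution function or for the cost of sampling narrow strata. Either may limit the number of strata in practice, and including them in the analysis is a natural next step.

\end{document}
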